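\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hg}{\widehat{\nabla}}
\newcommand{\pathwise}{\mathsf{PATHWISE}}
\newcommand{\reinforce}{\mathsf{REINFORCE}}

\begin{document}

\begin{center}
{\LARGE Short Proofs and Two Corrections\\[.2cm]
for Pathwise Gradient Estimation in the $M/M/1$ Queue}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Differentiable discrete event simulation, proposed by Che, Dong, and Namkoong,
trains queuing controls with pathwise gradients. Its analysis consists of two
theorems on the $M/M/1$ queue: a bias-variance expansion for smoothed event
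selection, and a heavy-traffic comparison with $\reinforce$. The existing proofs
evaluate expectations with special functions and quote two variance formulas. We
give short, elementary proofs that do neither. The first needs one change of
variables and a Taylor expansion, and the second needs a rescaling and two
estimates on a busy period. Each theorem turns out to contain one false
assertion. The variance constant in the first is off by a factor of
$3(\lambda+\mu)$. In the second, the pathwise estimation noise over $N$ events
has order $N^{-1}(1-\rho)^{-4}$, not $N^{-1}(1-\rho)^{-3}$. We prove sharp
replacements for these two assertions, and we prove the others as stated.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Gradient methods are an attractive way to optimize control policies for queuing
networks, but the sample paths of a queue jump whenever two events change order.
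Che, Dong, and Namkoong~\cite{CDN} handle this by simulating the exact dynamics
and differentiating a $\mathsf{softmin}$ surrogate for the choice of the next
event. In their experiments, the resulting $\pathwise$ estimator is far more
accurate than $\reinforce$~\cite{Williams}.

They support these experiments with two theorems on the $M/M/1$ queue with arrival
rate $\lambda$, service rate $\mu$, and traffic intensity
$\rho=\lambda/\mu=1-\eps$. Their Theorem~1 expands the one-step bias and variance
in the inverse temperature $\beta$. Its proof computes four restricted
expectations and takes limits of digamma and trigamma functions. Their Theorem~2
compares the variances of $\pathwise$ and $\reinforce$ as $\rho\to1$. Its proof
uses hypergeometric and Lerch functions, and takes two asymptotic variances from
the literature.

We treat both theorems, and our main observation is that neither needs these
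closed forms. The shorter arguments also show that {\bf neither theorem is
correct exactly as printed}. Table~\ref{tab:summary} lists the five assertions
and what we prove for each.
\begin{itemize}
\item The smoothed gradient is a kernel estimator in the gap between two
exponential clocks. One integral formula covers its mean and second moment, and
both constants are Taylor coefficients of the integrand (see
section~\ref{sec:gradient}).
\item In the heavy-traffic comparison, the dependence on $\rho$ factors out of the
cost before any integration over the policy. We derive the two asymptotic
variances instead of quoting them. For the pathwise estimator, this takes the
triangle inequality and the moments of the number of jobs in a busy period (see
section~\ref{sec:case}).
\item The pathwise estimator does have less estimation noise when the policy
randomizes over a small fraction $c$ of the spare capacity. The gain is a factor
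of order $c^2$, and not a power of $1-\rho$ (see section~\ref{sec:case}).
\end{itemize}

\begin{table}[t]
\centering
\caption{The two theorems of \cite{CDN}. Here $\eps=1-\rho$ and $N$ is the number
of events.}
\label{tab:summary}
\vspace{.5em}
\small
\begin{tabular}{lll}
\toprule
Assertion & Printed in \cite{CDN} & Proved here\\
\midrule
Thm.~1, bias & explicit multiple of $\beta^{-2}$ & same, with remainder $O(\beta^{-3})$\\
Thm.~1, variance & $4\lambda\beta/[\mu(\lambda+\mu)^2]+o(\beta)$
 & $4\lambda\beta/[3\mu(\lambda+\mu)^3]+O(1)$\\
Thm.~2, gradient & order $\eps^{-1}$ & same\\
Thm.~2, $\reinforce$ & $\Theta(N^{-1}\eps^{-4}+\eps^{-2})$ & same\\
Thm.~2, $\pathwise$ & $O(N^{-1}\eps^{-3}+\eps^{-2})$ & $\Theta(N^{-1}\eps^{-4}+\eps^{-2})$\\
\bottomrule
\end{tabular}
\end{table}

The paper proceeds as follows. Section~\ref{sec:related} reviews earlier work, and
section~\ref{sec:model} sets up the model and the textbook facts we use.
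Section~\ref{sec:gradient} gives the one-step expansion, section~\ref{sec:case}
gives the heavy-traffic comparison, and section~\ref{sec:conclusion} concludes.
All proofs are in Appendix~\ref{sec:proofs}.

\section{Related Work}
\label{sec:related}

Our tools are standard, and they come from three lines of work.

\paragraph{Smoothing and Kernel Estimation}
The estimators and both theorems originate in \cite{CDN}, which is the closest
work to ours and builds on the straight-through trick~\cite{Bengio}. We know of
no other proof of either theorem. Rescaling a kernel and expanding the integrand
is the classical analysis of density estimators~\cite{Rosenblatt,Parzen}, and Liu
and Hong~\cite{LiuHong} use kernels for pathwise derivatives of discontinuous
payoffs. Our proof of Theorem~\ref{thm:one} applies that idea to event selection.

\paragraph{Queuing Simulation in Heavy Traffic}
It is well known that the time-average queue length has asymptotic variance of
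order $\eps^{-4}$, and that $\eps^{-2}$ is the critical run
length~\cite{Whitt89,Asmussen92}. Obtaining such variances from Poisson's
equation is also standard~\cite{Whitt92}, as are regenerative analysis and the
branching decomposition of a busy period~\cite{APQ}. We include the short
calculations so that no variance formula has to be taken on trust.

\paragraph{Gradient Estimation for Queues}
Suri and Zazanis~\cite{SuriZazanis} prove consistency of infinitesimal
perturbation analysis (IPA) for the $M/G/1$ queue by summing over busy periods,
and we borrow this representation. Asmussen and Rubinstein~\cite{AR} study
score-function estimators in heavy traffic, and Cui et al.~\cite{Cui} compare the
variances of IPA and likelihood-ratio estimators in general. The proof in
\cite{CDN} relies on an IPA variance of order $N^{-1}\eps^{-5}$, attributed to
\cite{HuLian}. We show that the order is $N^{-1}\eps^{-6}$ when $N$ counts
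events. We have not been able to consult \cite{HuLian}, so we make no claim about
what it states, and we claim no priority for this exponent.

\section{Discrete-Event Model of the $M/M/1$ Queue}
\label{sec:model}

We keep the notation of \cite{CDN}. Let $x(t)$ be the number of jobs in the
system, with $x(0)=0$. Let $t_k$ be the time of the $k$th event, and put
$x_k=x(t_k)$.

\subsection{Event Selection}
Given $x_k\ge1$, the residual inter-arrival time $\tau^A\sim\mathsf{Exp}(\lambda)$
and the residual workload $w\sim\mathsf{Exp}(1)$ are independent. The residual
processing time is $\tau^S=w/\mu$. The queue grows by one if $\tau^A<\tau^S$ and
shrinks by one otherwise, so
\begin{equation}
\label{eq:true}
\nabla_\mu\E[x_{k+1}-x_k]=\nabla_\mu\frac{\lambda-\mu}{\lambda+\mu}
=-\frac{2\lambda}{(\lambda+\mu)^2}.
\end{equation}

\subsection{Regenerative Cycles}
Suppose $\rho<1$. The stationary law is $\pi_n=\eps\rho^n$, with mean
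$Q(\mu)=\lambda/(\mu-\lambda)$. The path splits into i.i.d.\ {\bf cycles}, each an
idle period followed by a busy period. A cycle has length $C$ and serves $K$
jobs, so it contains $2K$ events. Wald's identity gives $\E K=\lambda\E C$.

We write $\|X\|=(\E X^2)^{1/2}$ and use two general facts on regenerative
processes~\cite[Sections VI.1 and VI.3]{APQ}.
\begin{itemize}
\item {\bf Cycle formula.} The expected time spent in state $n$ during a cycle is
$\pi_n\E C$.
\item {\bf Central limit theorem.} Let $U_N$ and $V_N$ be nonnegative rewards
accumulated over the first $N$ events. Suppose that their totals $U,V$ over a
cycle are fixed functions of that cycle, that $U,V,K$ are square integrable, and
that $\E V>0$. With $r=\E U/\E V$, as $N\to\infty$,
\begin{equation}
\label{eq:clt}
\sqrt N\Big(\frac{U_N}{V_N}-r\Big)\Rightarrow\mathcal N(0,\sigma^2),
\qquad \sigma^2=\frac{2\,\E K}{(\E V)^2}\,\|U-rV\|^2 .
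\end{equation}
\end{itemize}
We call $\sigma^2$ the {\bf asymptotic variance} of $U_N/V_N$.

\section{Gradient Estimation: One-Step Bias and Variance}
\label{sec:gradient}

The $\pathwise$ estimator of \eqref{eq:true} replaces the selected event by its
$\mathsf{softmin}_\beta$ weights and differentiates with $\tau^A$ and $w$ held
fixed:
\begin{equation}
\label{eq:G}
G=\hg_\mu(x_{k+1}-x_k)=\frac{\partial}{\partial\mu}\,
\frac{e^{-\beta\tau^A}-e^{-\beta w/\mu}}{e^{-\beta\tau^A}+e^{-\beta w/\mu}}.
\end{equation}
It is small unless the two clocks are within about $1/\beta$ of each other, so
its moments are governed by near ties.

\begin{theorem}
\label{thm:one}
Fix $\lambda,\mu>0$ and suppose $x_k\ge1$. As $\beta\to\infty$,
\begin{align*}
\E G-\nabla_\mu\E[x_{k+1}-x_k]
&=\beta^{-2}\cdot\frac{\pi^2\lambda(\mu^2-\lambda^2+2\mu\lambda)}{6(\lambda+\mu)^2}
+O(\beta^{-3}),\\
\var(G)&=\beta\cdot\frac{4\lambda}{3\mu(\lambda+\mu)^3}+O(1).
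\end{align*}
\end{theorem}

Appendix~\ref{sec:proof-one} contains the proof. For an average of $B$ independent
copies of $G$, the mean-squared error is therefore $O(\beta^{-4}+\beta/B)$. Taking
$\beta=B^{1/5}$ recovers the rate $O(B^{-4/5})$ of \cite{CDN}.

\paragraph{The printed variance constant}
A change of time units already rules out the coefficient
$4\lambda/[\mu(\lambda+\mu)^2]$. Multiplying $\lambda,\mu,\beta$ by $s$ divides $G$
by $s$ in distribution. The coefficient of $\beta$ must thus be homogeneous of
degree $-3$ in $(\lambda,\mu)$, and the printed one has degree $-2$. The
calculation in \cite{CDN} agrees with ours after two repairs. The expectation
$\E[(\tau^S)^2e^{-\lambda\tau^S}]=2\mu/(\lambda+\mu)^3$ appears there with a square
in the denominator, and a factor $1/3$ in the last line of that proof is missing
from the statement.

\section{How Much Does $\pathwise$ Gain? A Heavy-Traffic Case Study}
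\label{sec:case}

We now turn to the service-rate control problem of \cite{CDN}. The policy draws
$Y\sim\mathsf{Beta}(\theta,1)$ and runs the queue at rate $A=\mu-hY$, where
$h=c(\mu-\lambda)$ and $0<c<1$. The goal is to estimate the derivative of
$J(\theta)=\E[Q(A)]$.

At a given service rate $\mu$, a path of $N$ events yields two statistics,
\[
\widehat Q_N(\mu)=\frac1{t_N}\int_0^{t_N}x(t)\,dt,
\qquad
\hg Q_N(\mu)=\frac{\lambda}{L_N}\sum_{i=1}^{L_N}\hg W_i .
\]
Here $L_N$ is the number of arrivals, and $\hg W_i$ is the derivative in $\mu$ of
the waiting time $W_i$ of job $i$. With workloads $S_i\sim\mathsf{Exp}(1)$,
Lindley's recursion gives
\begin{equation}
\label{eq:ipa}
\hg W_1=0,\qquad \hg W_{i+1}=\big(\hg W_i-S_i/\mu^2\big)\,1\{W_{i+1}>0\}.
\end{equation}
Put $\psi(y)=\log y+1/\theta$ and $v(y)=-(y\log y)/\theta$. The two policy gradient
estimators are
\begin{align}
\hg^{\mathsf R}J_N&=\psi(Y)\,\widehat Q_N(A), \tag{$\reinforce$}\\
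\hg J_N&=-h\,v(Y)\,\hg Q_N(A). \tag{$\pathwise$}
\end{align}

Both have the form $\alpha(Y)X_N(A)$, where $X_N(a)$ has a limit $X_\infty(a)$ and
an asymptotic variance $\sigma^2(a)$. The criterion of \cite{CDN} inserts these
into the law of total variance:
\begin{equation}
\label{eq:varinf}
\var_\infty\big(\alpha(Y)X_N(A)\big)
=\underbrace{N^{-1}\,\E[\alpha(Y)^2\sigma^2(A)]}_{\text{estimation noise}}
+\underbrace{\var\big(\alpha(Y)X_\infty(A)\big)}_{\text{policy randomization}}.
\end{equation}
Like theirs, our statements concern $\var_\infty$ and not the exact variance at
finite $N$.\footnote{Two conventions do not affect the results. The formula for
$\widehat Q_N$ in \cite{CDN} divides by $N$ instead of $t_N$, and then needs a
factor $2\lambda$ to converge to $Q$. The proof there also uses $Q'(a)$ as the
limit of $\hg Q_N(a)$. Both variants are covered at the end of
Appendix~\ref{sec:proof-lemma}.} All the queuing input is in the following lemma.

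\begin{lemma}
\label{lem:queue}
Let $\sigma_Q^2(\mu)$ and $\sigma_\nabla^2(\mu)$ be the asymptotic variances of
$\widehat Q_N(\mu)$ and $\hg Q_N(\mu)$, and let $-m(\mu)$ be the limit of
$\hg Q_N(\mu)$. As $\rho\to1$, with absolute constants,
\[
m(\mu)=\Theta(\mu^{-1}\eps^{-2}),\qquad
\sigma_\nabla^2(\mu)=\Theta(\mu^{-2}\eps^{-6}),\qquad
\sigma_Q^2(\mu)=\Theta(\eps^{-4}).
\]
\end{lemma}

Since $h=c\mu\eps$, the factor $h^2$ in the pathwise variance cancels two of the
six powers of $\eps^{-1}$. This leaves the same exponent as for $\reinforce$.

\begin{theorem}
\label{thm:two}
Fix $\theta>0$ and $c_0\in(0,1)$, and let $h=c(\mu-\lambda)$. As $\rho\to1$,
uniformly in $N\ge1$, $\mu>0$, and $c\in(0,c_0]$, we have
$\nabla J(\theta)=\Theta\big(c(1-\rho)^{-1}\big)$ and
\begin{align}
\var_\infty(\hg J_N)
&=c^2\cdot\Theta\big(N^{-1}(1-\rho)^{-4}+(1-\rho)^{-2}\big),\label{eq:VP}\\
\var_\infty(\hg^{\mathsf R}J_N)
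&=\Theta\big(N^{-1}(1-\rho)^{-4}+(1-\rho)^{-2}\big).\label{eq:VR}
\end{align}
\end{theorem}

Appendices~\ref{sec:proof-lemma} and~\ref{sec:proof-two} prove the lemma and the
theorem.

\paragraph{The printed pathwise bound}
By \eqref{eq:VP}, the bound $O(N^{-1}\eps^{-3}+\eps^{-2})$ of \cite{CDN} holds if
and only if
\[
c^2=O(\eps+N\eps^2).
\]
For fixed $c$, as assumed there, it holds exactly when $N=\Omega(\eps^{-2})$. In
that range both estimators have variance $\Theta(\eps^{-2})$, so there is no
separation. Outside it the bound is false. For example, $c=1/2$ and
$N=\lceil1/\eps\rceil$ give $\Theta(\eps^{-3})$, against a claimed $O(\eps^{-2})$.
The printed bound becomes valid for all $N$ if one takes $c=O(\sqrt\eps)$.

A difference in units would explain the discrepancy. A cycle contains $2/\eps$
events on average, so the asymptotic variance of the IPA estimator \emph{per
cycle} has the order $\eps^{-5}$ used in \cite{CDN}. Counting cycles, however,
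lowers the exponent for $\reinforce$ by one as well.

\paragraph{Baselines}
Subtracting the optimal constant baseline
$b^*=\E[Q(A)\psi(Y)^2]/\E[\psi(Y)^2]$ gives the estimator
$\hg^{\mathsf{RB}}J_N=\psi(Y)(\widehat Q_N(A)-b^*)$.

\begin{corollary}
\label{cor:baseline}
In the setting of Theorem~\ref{thm:two},
\[
\var_\infty(\hg^{\mathsf{RB}}J_N)
=\Theta\big(N^{-1}(1-\rho)^{-4}+c^2(1-\rho)^{-2}\big).
\]
\end{corollary}

Appendix~\ref{sec:proof-cor} contains the proof. For fixed $c$, this is the
baseline corollary of \cite{CDN}. For small $c$, it shows that a baseline gains
the factor $c^2$ only in the policy randomization, while $\pathwise$ gains it in
both terms.

\section{Conclusion}
\label{sec:conclusion}

Once corrected, both theorems of \cite{CDN} have short, elementary proofs. The
trade-off between a bias of order $\beta^{-2}$ and a variance of order $\beta$
stands. The heavy-traffic separation by a power of $1-\rho$ does not, and the
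advantage of $\pathwise$ in this model comes instead from narrow policy
randomization. These corrections do not bear on the experiments of \cite{CDN},
where $\reinforce$ draws a new action at every event. A variance comparison for
such policies would be a natural extension.

\begin{thebibliography}{99}

\bibitem{Asmussen92} S.~Asmussen. Queueing simulation in heavy traffic.
\emph{Mathematics of Operations Research}, 17(1), 1992.

\bibitem{APQ} S.~Asmussen. \emph{Applied Probability and Queues}. Springer, second
edition, 2003.

\bibitem{AR} S.~Asmussen and R.~Y. Rubinstein. The efficiency and heavy traffic
properties of the score function method in sensitivity analysis of queueing
models. \emph{Advances in Applied Probability}, 24, 1992.

\bibitem{Bengio} Y.~Bengio, N.~L\'eonard, and A.~Courville. Estimating or
propagating gradients through stochastic neurons for conditional computation.
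arXiv:1308.3432, 2013.

\bibitem{CDN} E.~Che, J.~Dong, and H.~Namkoong. Differentiable discrete event
simulation for queuing network control. arXiv:2409.03740, September 2024.

\bibitem{Cui} Z.~Cui, M.~C. Fu, J.-Q. Hu, Y.~Liu, Y.~Peng, and L.~Zhu. On the
variance of single-run unbiased stochastic derivative estimators. \emph{INFORMS
Journal on Computing}, 32, 2020.

\bibitem{HuLian} J.-Q. Hu and T.~Lian. On comparison of steady-state infinitesimal
perturbation analysis and likelihood ratio derivative estimates. 2023. Result
cited as quoted in \cite{CDN}.

\bibitem{LiuHong} G.~Liu and L.~J. Hong. Kernel estimation of the Greeks for
options with discontinuous payoffs. \emph{Operations Research}, 59(1):96--108,
2011.

\bibitem{Parzen} E.~Parzen. On estimation of a probability density function and
mode. \emph{Annals of Mathematical Statistics}, 33(3), 1962.

\bibitem{Rosenblatt} M.~Rosenblatt. Remarks on some nonparametric estimates of a
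density function. \emph{Annals of Mathematical Statistics}, 27(3), 1956.

\bibitem{SuriZazanis} R.~Suri and M.~A. Zazanis. Perturbation analysis gives
strongly consistent sensitivity estimates for the $M/G/1$ queue. \emph{Management
Science}, 34(1), 1988.

\bibitem{Whitt89} W.~Whitt. Planning queueing simulations. \emph{Management
Science}, 35(11), 1989.

\bibitem{Whitt92} W.~Whitt. Asymptotic formulas for Markov processes with
applications to simulation. \emph{Operations Research}, 40(2), 1992.

\bibitem{Williams} R.~J. Williams. Simple statistical gradient-following
algorithms for connectionist reinforcement learning. \emph{Machine Learning}, 8,
1992.

\end{thebibliography}

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:one}}
\label{sec:proof-one}

Let $\nu=\lambda+\mu$, $\ell(u)=1/(1+e^{-u})$, and $\kappa=\ell'=\ell(1-\ell)$. The
kernel $\kappa$ is even and at most $e^{-|u|}$. The fraction in \eqref{eq:G} equals
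$2\ell(\beta(\tau^S-\tau^A))-1$, and $\partial_\mu\tau^S=-\tau^S/\mu$, so
\[
G=-\frac{2\beta}{\mu}\,\tau^S\,\kappa\big(\beta|\tau^S-\tau^A|\big).
\]
Write $(\tau^A,\tau^S)$ as $(t,t+z)$ or $(t+z,t)$ with $t,z>0$, and substitute
$u=\beta z$. For $p=1,2$,
\begin{equation}
\label{eq:moments}
\begin{gathered}
\E[G^p]=\lambda\mu\Big(-\frac2\mu\Big)^p\beta^{p-1}
\int_0^\infty\kappa(u)^p\,g_p(u/\beta)\,du,\\
\text{where}\quad
g_p(z)=\int_0^\infty e^{-\nu t}\big[(t+z)^pe^{-\mu z}+t^pe^{-\lambda z}\big]\,dt .
\end{gathered}
\end{equation}
Each $g_p$ is a sum of polynomials times decaying exponentials, so its derivatives
are bounded on $[0,\infty)$. By Taylor's theorem, uniformly in $z\ge0$,
\begin{align*}
\nu^2g_1(z)&=(1+\nu z)e^{-\mu z}+e^{-\lambda z}
=2-\tfrac12(\mu^2-\lambda^2+2\mu\lambda)z^2+O(z^3),\\
\nu^3g_2(z)&=4+O(z).
\end{align*}
The kernel integrals we need are
\[
\int_0^\infty\!\kappa\,du=\frac12,\qquad
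\int_0^\infty\! u^2\kappa\,du=\int_0^\infty\!\frac{2u\,du}{1+e^u}=\frac{\pi^2}6,\qquad
\int_0^\infty\!\kappa^2\,du=\int_{1/2}^1\ell(1-\ell)\,d\ell=\frac1{12}.
\]
Substituting into \eqref{eq:moments} gives
\[
\E G=-\frac{2\lambda}{\nu^2}
+\frac{\pi^2\lambda(\mu^2-\lambda^2+2\mu\lambda)}{6\nu^2\beta^2}+O(\beta^{-3}),
\qquad
\E[G^2]=\frac{4\lambda\beta}{3\mu\nu^3}+O(1).
\]
The theorem follows from \eqref{eq:true} and $(\E G)^2=O(1)$. \qed

\subsection{Proof of Lemma~\ref{lem:queue}}
\label{sec:proof-lemma}

\paragraph{Jobs in a busy period}
After the opening arrival, the next event ends the busy period with probability
$1/(1+\rho)$. Otherwise the queue must descend from $2$ to $1$ and then from $1$ to
$0$, so $K$ is a sum of two independent copies of itself. Hence
$\varphi(s)=\E[s^K]$ solves $(1+\rho)\varphi=s+\rho\varphi^2$, which gives
$\varphi'(s)=(\eps^2+4\rho(1-s))^{-1/2}$. The first four factorial moments of $K$
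are thus $\eps^{-1}$, $2\rho\eps^{-3}$, $12\rho^2\eps^{-5}$, and
$120\rho^3\eps^{-7}$. As $\rho\to1$,
\begin{equation}
\label{eq:K}
\E K=\eps^{-1},\qquad \E K^2\sim2\eps^{-3},\qquad
\E[K^2(K-1)^2]\sim\E K^4\sim120\,\eps^{-7}.
\end{equation}
The busy period consists of $2K-1$ inter-event times. Given the order of events,
these are i.i.d.\ $\mathsf{Exp}(\lambda+\mu)$. In particular, $C$ is square
integrable.

\paragraph{The IPA estimator}
Number the jobs of a busy period $1,\dots,K$. By \eqref{eq:ipa}, the total of
$-\mu^2\hg W_i$ over these jobs is
\[
Z=\sum_{i=1}^{K-1}(S_1+\dots+S_i).
\]
Measure time in units of $1/\mu$, so that inter-event times are
$\mathsf{Exp}(1+\rho)$. The $i$th summand is then the time from the opening arrival
to the $i$th departure. That departure leaves a job behind, so at least $i$ further
arrivals precede it. The summand therefore spans at least $2i$ and at most $2K-1$
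inter-event times. A sum of $n$ independent $\mathsf{Exp}(1)$ variables has mean $n$
and second moment $n(n+1)$, so
\[
\frac{K(K-1)}{1+\rho}\le\E[Z\mid K]\le\E[Z^2\mid K]^{1/2}\le\frac{2K^2}{1+\rho}.
\]
Let $r=\E Z/\E K$. By \eqref{eq:K}, up to factors $1+o(1)$,
\[
\eps^{-2}\le r\le2\eps^{-2},\qquad
r\|K\|\le\sqrt8\,\eps^{-7/2},\qquad
\sqrt{30}\,\eps^{-7/2}\le\|Z\|\le\sqrt{120}\,\eps^{-7/2}.
\]
Since $30>8$, the triangle inequality gives $\|Z-rK\|=\Theta(\eps^{-7/2})$. Now
apply \eqref{eq:clt} with $(U,V)=(Z,K)$, and restore the factor
$-\lambda/\mu^2=-\rho/\mu$:
\[
m(\mu)=\frac\rho\mu\,r=\Theta(\mu^{-1}\eps^{-2}),\qquad
\sigma_\nabla^2(\mu)=\frac{\rho^2}{\mu^2}\cdot2\eps\,\|Z-rK\|^2
=\Theta(\mu^{-2}\eps^{-6}).
\]

\paragraph{The time average}
Write $Q=Q(\mu)$ and $I=\int_0^Cx(t)\,dt$. The cycle formula gives $\E I=Q\,\E C$.
The generator of the queue maps $f(n)=n(n+1)/[2(\mu-\lambda)]$ to
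\[
\frac{\lambda(n+1)-\mu n}{\mu-\lambda}=Q-n\qquad(n\ge0).
\]
Hence $M_t=f(x(t))+\int_0^t(x(s)-Q)\,ds$ is a local martingale, with $M_0=0$ and
$M_C=I-QC$. A cycle contains on average $\lambda\pi_n\E C$ steps from $n$ to $n+1$,
and equally many steps back. Each moves $M$ by $\pm(n+1)/(\mu-\lambda)$. The expected
quadratic variation over a cycle is therefore
\[
\frac{2\lambda\E C}{(\mu-\lambda)^2}\sum_{n\ge0}(n+1)^2\pi_n
=\frac{2\lambda(1+\rho)\,\E C}{\mu^2\eps^4}.
\]
Being finite, this equals $\E[M_C^2]=\|I-QC\|^2$. Applying \eqref{eq:clt} with
$(U,V)=(I,C)$ and $\E K=\lambda\E C$ gives
$\sigma_Q^2(\mu)=4\rho^2(1+\rho)\eps^{-4}$. \qed

\paragraph{The two variants}
If $t_N$ is replaced by $N/(2\lambda)$ in the denominator of $\widehat Q_N$, then
$V=K/\lambda$ replaces $V=C$. These have the same mean, and
$\|K-\lambda C\|^2=\E K$ by Wald's second identity. By \eqref{eq:clt} and the
triangle inequality, $\sigma_Q$ changes by at most $\sqrt2\,Q=O(\eps^{-1})$, so its
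order is unchanged. The lemma also remains true if $m(\mu)$ is replaced by
$-Q'(\mu)=\rho\mu^{-1}\eps^{-2}$. The proofs below use nothing about $\sigma_Q$ and
$m$ beyond the lemma.

\subsection{Proof of Theorem~\ref{thm:two}}
\label{sec:proof-two}

All constants depend only on $\theta$ and $c_0$. Since
$A-\lambda=(\mu-\lambda)(1-cY)$,
\begin{equation}
\label{eq:scale}
Q(A)=\frac\rho\eps\cdot\frac1{1-cY},\qquad
\rho\mu\le A\le\mu,\qquad (1-c_0)\eps\le1-\frac\lambda A\le\eps .
\end{equation}
So Lemma~\ref{lem:queue} applies at rate $A$, uniformly in $Y$. With $h=c\mu\eps$,
it gives
\begin{equation}
\label{eq:orders}
h\,m(A)=\Theta(c\eps^{-1}),\qquad
h^2\sigma_\nabla^2(A)=\Theta(c^2\eps^{-4}),\qquad
\sigma_Q^2(A)=\Theta(\eps^{-4}).
\end{equation}

\paragraph{The gradient}
Write $Y=\omega^{1/\theta}$ with $\omega$ uniform on $(0,1)$. Then
$\partial_\theta Y=v(Y)\in(0,1/(e\theta)]$, so we may differentiate under the
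expectation:
\[
\nabla J(\theta)=\frac{c\rho}{\eps}\,\E\Big[\frac{v(Y)}{(1-cY)^2}\Big]
=\Theta(c\eps^{-1}).
\]

\paragraph{Estimation noise}
Both $\E[v(Y)^2]$ and $\E[\psi(Y)^2]=\theta^{-2}$ are positive, finite constants. By
\eqref{eq:orders}, the first term of \eqref{eq:varinf} is
$\Theta(c^2N^{-1}\eps^{-4})$ for $\pathwise$ and $\Theta(N^{-1}\eps^{-4})$ for
$\reinforce$.

\paragraph{Policy randomization}
For $\reinforce$, \eqref{eq:scale} shows that the second term of
\eqref{eq:varinf} is $(\rho/\eps)^2\,\var(\psi(Y)/(1-cY))$. The last variance is
positive because $\psi$ changes sign, and it is continuous in $c\in[0,c_0]$ by
dominated convergence. It is therefore $\Theta(1)$, which proves \eqref{eq:VR}.

For $\pathwise$, \eqref{eq:orders} shows that the second term is
$(c/\eps)^2\,\var(F)$, where $\gamma_1v(Y)\le F\le\gamma_2v(Y)$ for constants
$\gamma_1,\gamma_2>0$. Since $v$ is bounded, $\var(F)=O(1)$. For the lower bound,
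let $\delta=\gamma_1\max v/3$ and let $F'$ be an independent copy of $F$. Then
\[
\var(F)=\tfrac12\E[(F-F')^2]
\ge\delta^2\,\PP\big(\gamma_1v(Y)\ge2\delta\big)\,\PP\big(\gamma_2v(Y)\le\delta\big).
\]
This is a positive constant, because $v$ is continuous, $v(1)=0$, and $Y$ has a
positive density on $(0,1)$. This proves \eqref{eq:VP}. \qed

\subsection{Proof of Corollary~\ref{cor:baseline}}
\label{sec:proof-cor}

A constant baseline leaves the estimation noise unchanged. Let $q_c(y)=y/(1-cy)$
and $\bar q_c=\E[q_c(Y)\psi(Y)^2]/\E[\psi(Y)^2]$. By \eqref{eq:scale},
$Q(A)=(\rho/\eps)(1+c\,q_c(Y))$, so the policy randomization term is
\[
\Big(\frac{c\rho}{\eps}\Big)^2\,\var\big(\psi(Y)\,(q_c(Y)-\bar q_c)\big).
\]
Both $\psi$ and $q_c$ are strictly increasing, so the continuous function
$\psi\cdot(q_c-\bar q_c)$ has one or two zeros in $(0,1)$ and is not constant. The
last variance is thus positive. It is also continuous in $c\in[0,c_0]$, and hence
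$\Theta(1)$. \qed

\end{document}
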